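\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Tx}{\mathcal{T}_{\boldsymbol{x}}}

\begin{document}
\title{WaveMax Revisited: Uniqueness in FrFT Phase Retrieval via Spectral Nulls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
WaveMax is a convex program for recovering a band-limited radar waveform from its fractional Fourier transform (FrFT)-based ambiguity function. Its main guarantee asserts robust injectivity on a tangent space, an approximate dual certificate, and uniqueness of the lifted waveform. The existing argument passes through a spectral initialization theorem and a golfing scheme. In this paper, we prove all three assertions by elementary linear algebra. The sampled FrFT intensities determine the trace and the off-diagonal entries of a matrix. One spectral null then gives uniqueness, two adjacent nulls give injectivity, and an exact certificate has a closed form. The proof covers every nonzero signal occupying at most half of the $N$ frequencies. It applies to $N$ angles for all sampling periods outside a discrete set, and to sufficiently fine angular grids for every period. Some sampling condition is necessary. The closing sentence of the original theorem, that the relaxed WaveMax constraints have only one feasible point, is false. In its place, we prove exact recovery from a sufficiently accurate anchor on fine grids.
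\end{abstract}

\begin{IEEEkeywords}
Ambiguity function, dual certificate, fractional Fourier transform, phase retrieval, radar waveform design.
\end{IEEEkeywords}

\section{Introduction}
The \textit{ambiguity function} (AF) of a radar pulse describes how well the pulse separates targets in delay and Doppler. Finding a pulse with a prescribed AF magnitude is a phase retrieval (PR) problem. It is closely tied to the \textit{fractional Fourier transform} (FrFT), because each radial slice of the AF is the Fourier transform of an FrFT intensity. Jaming \cite{jaming} used this link to establish uniqueness results for continuous-time signals.

For discrete band-limited signals, Pinilla, Mishra, and Sadler \cite{wavemax} proposed the lifted convex program \textit{WaveMax}. Their main result \cite[Theorem 2]{wavemax} follows the pattern of PhaseLift \cite{phaselift}. It states that the lifted FrFT operator is robustly injective on a tangent space, that it admits an approximate dual certificate, and that the lifted waveform is therefore unique. The argument uses a theorem on spectral initialization, six lemmas, and the golfing scheme of Gross \cite{gross}. A later letter \cite{wavex} on the conventional AF takes the analogous two conditions as hypotheses. We know of no other proof of \cite[Theorem 2]{wavemax}.

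In this paper, we work directly with the null space of the operator, which contains only diagonal matrices of trace zero. Each of the three assertions follows from this fact in a few lines. No initialization, concentration inequality, or iteration is involved, and no result of \cite{wavemax} is used. Moreover, the certificate is exact, and ``almost all signals'' becomes ``all nonzero signals.''

Two earlier works are closest to our argument. Carmeli \textit{et al.} \cite{carmeli} recovered the off-diagonal entries of a quantum state from $N$ chirp bases, one cyclic diagonal at a time. Their chirp rates are equally spaced, which leads to Vandermonde systems. Lemma~\ref{lem:null} is the same computation for the unequally spaced rates of the FrFT. Recovering a positive semidefinite matrix from its off-diagonal entries is the subject of minimum trace factor analysis, which goes back to Ledermann; see Saunderson \textit{et al.} \cite{saunderson}. From that theory we borrow the use of a correlation matrix that annihilates the signal, and the idea of building one by compressing a diagonal matrix \cite[Theorem 4.2]{saunderson}. Our contribution is to show that band-limitedness supplies what these two ideas need.

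The statement in \cite{wavemax} cannot be proved verbatim, for two reasons. First, it puts no condition on the sampling period, whereas injectivity can fail at exceptional periods (Remark~\ref{rem:sampling}). We therefore make the sampling conditions explicit. Second, its closing sentence transfers uniqueness from the FrFT intensities to the relaxed AF inequalities, and this is false (Proposition~\ref{prop:false}). Proposition~\ref{prop:exact} gives a valid substitute on fine grids. The proof of the main theorem does not depend on it.

Section~\ref{sec:model} fixes the sampled FrFT, and Section~\ref{sec:problem} identifies the uniqueness question. Section~\ref{sec:main} presents the null space lemma and the main theorem, and Section~\ref{sec:summary} concludes. The entire proof of the main theorem consists of identity \eqref{eq:key}, Lemma~\ref{lem:null}, and Appendix~\ref{app:main}.

Vectors and matrices are written in bold, and their indices run over $0,\dots,N-1$, where $N\geq3$. We set $w=e^{2\pi i/N}$ and $t\oplus k=(t+k)\bmod N$. The Hermitian matrices form a real vector space $\mathcal{S}^{N\times N}$ with inner product $\Tr(\bs{G}\bs{H})$. The symbol $\lVert\cdot\rVert_1$ stands for the $\ell_1$-norm of a vector and the nuclear norm of a matrix, and $\lVert\cdot\rVert_F$ is the Frobenius norm. Numbered references to \cite{wavemax} follow its arXiv version.

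\section{Desiderata for the Sampled FrFT}
\label{sec:model}
For $\alpha\notin\pi\mathbb{Z}$, the FrFT of $x$ at $\zeta$ is, up to a constant and a unimodular factor,
\begin{equation*}
\int_{\mathbb{R}}x(\tau)\,e^{-i\pi\tau^2\cot\alpha}\,e^{-2\pi i\tau\zeta/\sin\alpha}\,d\tau .
\end{equation*}
The discrete FrFT of \cite{wavemax} is described as unitary and obtained by direct sampling, but its entries are not displayed. We make it explicit in the standard way \cite{peiding}. Fix a sampling period $\Delta>0$, and take $\tau=t\Delta$ and $\zeta=n\sin\alpha/(N\Delta)$ for $t,n=0,\dots,N-1$. The $n$th FrFT sample of $\bs{x}\in\mathbb{C}^N$ is then $\bs{u}_{n,\alpha}^H\bs{x}$, up to a phase, where
\begin{equation}
\bs{u}_{n,\alpha}[t]=\frac{1}{\sqrt N}\,e^{i\theta_\alpha t^2}w^{nt},\qquad \theta_\alpha=\pi\Delta^2\cot\alpha .
\label{eq:basis}
\end{equation}
For each $\alpha$, these vectors form an orthonormal basis. Angles are read modulo $\pi$, so they may be placed in $[-\pi/2,\pi/2]$. At $\alpha=0$, the vectors $\bs{u}_{n,0}$ are the standard basis.

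Following \cite{wavemax}, put $\bs{B}_{\alpha,k}=\sum_n w^{-kn}\bs{u}_{n,\alpha}\bs{u}_{n,\alpha}^H$. Then $\bs{B}_{\alpha,0}=\bs{I}$. For $\alpha\neq0$, we have
\begin{equation*}
\bs{u}_{n,\alpha}^H\bs{H}\bs{u}_{n,\alpha}=\frac1N\sum_{t,r}\bs{H}[t,r]\,e^{i\theta_\alpha(r^2-t^2)}w^{n(r-t)} .
\end{equation*}
Multiplying by $w^{-kn}$ and summing over $n$ keeps only the terms with $r=t\oplus k$. Thus,
\begin{equation}
\Tr(\bs{B}_{\alpha,k}\bs{H})=\sum_{t}\bs{H}[t,t\oplus k]\,e^{i\theta_\alpha m_k[t]},
\label{eq:key}
\end{equation}
where $m_k[t]=(t\oplus k)^2-t^2$. For $1\leq k\leq N-1$,
\begin{equation}
m_k[t]=\begin{cases}k(2t+k), & t<N-k,\\ -(N-k)(2t+k-N), & t\geq N-k.\end{cases}
\label{eq:m}
\end{equation}
The first branch is positive and increasing, and the second is negative and decreasing. Hence, $m_k[0],\dots,m_k[N-1]$ are \textit{distinct} integers of modulus at most $(N-1)^2$.

Let $\Omega$ be the set of $L$ measured angles. We assume either of the following.
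\begin{description}
\item[S1] $\Omega$ contains $N$ distinct nonzero angles $\alpha_0,\dots,\alpha_{N-1}$, and $\Delta\notin\mathcal{E}$. Here, $\mathcal{E}$ is the set of periods for which one of the matrices $\bs{M}_k[j,t]=e^{i\theta_{\alpha_j}m_k[t]}$, $1\leq k\leq N-1$, is singular.
\item[S2] The numbers $e^{i\theta_\alpha}$, $\alpha\in\Omega\setminus\{0\}$, take more than $2(N-1)^2$ values.
\end{description}
Lemma~\ref{lem:null} shows that $\mathcal{E}$ is discrete, whatever the angles. Condition \textbf{S1} covers the setting of \cite{wavemax} with $L=N$ angles and $N^2$ measurements, for example the uniform grid $\alpha_j=(2j+1)\pi/(2N)$. For every $\Delta$, condition \textbf{S2} holds on all sufficiently fine uniform grids, since $\alpha\mapsto e^{i\theta_\alpha}$ is injective near $\pi/2$.

\section{Problem Formulation}
\label{sec:problem}
\begin{definition}
A signal $\bs{x}\in\mathbb{C}^N$ is \textit{$B$-band-limited} when its discrete Fourier transform vanishes at $N-B$ cyclically consecutive frequencies.
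\end{definition}

By homogeneity, we normalize every nonzero signal to $\lVert\bs{x}\rVert_2=1$. Write $\bs{X}=\bs{x}\bs{x}^H$ and $\bs{P}=\bs{I}-\bs{X}$. The FrFT-based AF is $\bs{A}[\alpha,k]=\lvert\Tr(\bs{B}_{\alpha,k}\bs{X})\rvert^2$. Given a Hermitian approximation $\bs{X}^{(0)}$ of $\bs{X}$, called the anchor, WaveMax is the program
\begin{align}
\underset{\bs{Z}\succeq0}{\text{maximize}}\quad&\Tr(\bs{X}^{(0)}\bs{Z})\nonumber\\
\text{subject to}\quad&\lvert\Tr(\bs{B}_{\alpha,k}\bs{Z})\rvert\leq\sqrt{\bs{A}[\alpha,k]}\quad\forall\alpha,k.
\label{eq:wavemax}
\end{align}

\subsection{Lifted uniqueness}
The analysis in \cite[Section IV-C]{wavemax} concerns the linear operator $\mathcal{B}:\mathcal{S}^{N\times N}\to\mathbb{R}^{LN}$ given by
\begin{equation*}
\mathcal{B}(\bs{H})=\big(\bs{u}_{n,\alpha}^H\bs{H}\bs{u}_{n,\alpha}\big)_{0\leq n<N,\ \alpha\in\Omega}.
\end{equation*}
Its stated aim is to show that $\bs{X}$ is the only solution of
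\begin{equation}
\bs{Z}\succeq0,\qquad\mathcal{B}(\bs{Z})=\bs{b},
\label{eq:lifted}
\end{equation}
where $\bs{b}=\mathcal{B}(\bs{X})$ lists the FrFT intensities. The relevant tangent space is
\begin{align*}
\Tx&=\{\bs{x}\bs{s}^H+\bs{s}\bs{x}^H:\bs{s}\in\mathbb{C}^N\}\\
&=\{\bs{S}\in\mathcal{S}^{N\times N}:\bs{P}\bs{S}\bs{P}=\bs{0}\},
\end{align*}
which has real dimension $2N-1$. The orthogonal projections of a Hermitian matrix $\bs{Q}$ onto $\Tx^\perp$ and $\Tx$ are $\bs{Q}_{\Tx^\perp}=\bs{P}\bs{Q}\bs{P}$ and $\bs{Q}_{\Tx}=\bs{Q}-\bs{P}\bs{Q}\bs{P}$.

\subsection{The relaxed constraints}
The last sentence of \cite[Theorem 2]{wavemax} also claims that $\bs{X}$ is the only feasible point of \eqref{eq:wavemax}. This fails for every unitary discretization of the FrFT, even if the trace is prescribed.
\begin{proposition}
\label{prop:false}
The matrices $c\bs{X}$, $0\leq c\leq1$, and $\bs{I}/N$ are feasible for \eqref{eq:wavemax}.
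\end{proposition}
\begin{IEEEproof}
The claim for $c\bs{X}$ is immediate. Further, $\Tr(\bs{B}_{\alpha,k})/N=\frac1N\sum_nw^{-kn}$ vanishes for $k\neq0$ and equals $1=\sqrt{\bs{A}[\alpha,0]}$ for $k=0$.
\end{IEEEproof}
The same matrices are feasible for the recast program in \cite[Section IV-C]{wavemax} if $\bs{b}$ is treated there as a free variable. Unique feasibility must therefore be understood as in \eqref{eq:lifted}.

\section{Uniqueness Analysis}
\label{sec:main}
\subsection{Null space of $\mathcal{B}$}
Apart from unitarity, the next lemma is the only property of the FrFT that the main theorem needs.
\begin{lemma}
\label{lem:null}
The set $\mathcal{E}$ has finitely many points in each bounded interval. Under \textbf{S1} or \textbf{S2}, every $\bs{H}\in\ker\mathcal{B}$ is diagonal and has trace zero.
\end{lemma}
\begin{IEEEproof}
Put $z=\pi\Delta^2$ and $c_j=\cot\alpha_j$. Expanding over permutations $\sigma$ gives
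\begin{equation}
\det\bs{M}_k=\sum_\sigma\sgn(\sigma)\exp\Big(iz\sum_jc_j\,m_k[\sigma(j)]\Big).
\label{eq:det}
\end{equation}
The $c_j$ are distinct, and so are the $m_k[t]$. By the rearrangement inequality, exactly one $\sigma$ maximizes the inner sum, so its exponential is not cancelled. Thus, \eqref{eq:det} is a nonzero entire function of $z$, which proves the first claim.

If $\mathcal{B}(\bs{H})=\bs{0}$, then $\Tr(\bs{B}_{\alpha,k}\bs{H})=0$ for all $\alpha\in\Omega$ and all $k$. The case $k=0$ gives $\Tr\bs{H}=0$. Let $k\geq1$. Under \textbf{S1}, \eqref{eq:key} says that the invertible matrix $\bs{M}_k$ annihilates the vector $(\bs{H}[t,t\oplus k])_t$. Under \textbf{S2}, it says that the polynomial $\sum_t\bs{H}[t,t\oplus k]\,q^{m_k[t]+(N-1)^2}$, of degree at most $2(N-1)^2$ in $q$, has more than $2(N-1)^2$ roots. In both cases, $\bs{H}[t,t\oplus k]=0$ for all $t$.
\end{IEEEproof}

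\subsection{Main theorem}
\begin{theorem}
\label{thm:main}
Assume \textbf{S1} or \textbf{S2}. There is $\delta\in(0,1)$ such that the following hold for every unit-norm $B$-band-limited signal $\bs{x}$ with $B\leq N/2$.
\begin{description}
\item[A1] $\mathcal{B}$ is injective on $\Tx$, and every $\bs{S}\in\Tx$ obeys
\begin{equation*}
(1-\delta)\lVert\bs{S}\rVert_1\leq\tfrac1L\lVert\mathcal{B}(\bs{S})\rVert_1\leq\lVert\bs{S}\rVert_1 .
\end{equation*}
\item[A2] Some $\bs{Q}=\mathcal{B}^*(\bs{\lambda})$, with $\bs{\lambda}\in\mathbb{R}^{LN}$, obeys
\begin{equation*}
\bs{Q}_{\Tx^\perp}\preceq-\bs{I}_{\Tx^\perp},\qquad\bs{Q}_{\Tx}=\bs{0}.
\end{equation*}
\item[U] $\bs{x}\bs{x}^H$ is the only solution of \eqref{eq:lifted}.
\end{description}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

For $L=N$, these are the assertions of \cite[Theorem 2]{wavemax}, with upper constant $1$ instead of $1+\delta$ and with $\bs{Q}_{\Tx}=\bs{0}$ instead of $\lVert\bs{Q}_{\Tx}\rVert_F\leq\zeta$. No assumption on an initializer is made, and the competitor $\bs{Z}$ in \eqref{eq:lifted} need not be band-limited. As in the discussion that follows \cite[Theorem 2]{wavemax}, injectivity refers to $\Tx$. It cannot hold on all of $\mathcal{S}^{N\times N}$ when $L=N$: every basis measures the trace, so $\mathcal{B}$ has rank at most $N^2-N+1$.

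\begin{remark}[A sampling condition is necessary]
\label{rem:sampling}
Take $N=3$, the uniform grid $\{-\pi/2,-\pi/6,\pi/6\}$, and $\Delta^2=2/\sqrt3$. Alternatively, take any $N$, $\cot\alpha_j=j$, and $\Delta^2=2$. In both examples, every $\theta_\alpha$ lies in $2\pi\mathbb{Z}$, so all the bases coincide. Then $\mathcal{B}$ has rank $N<2N-1$, and \textbf{A1} fails for every signal. By continuity, $\delta$ must also depend on the sampling scheme. The argument in \cite[Appendix D]{wavemax} misses this because its lower bound treats $\bs{S}\in\Tx$ as positive semidefinite. However, $\bs{x}\bs{s}^H+\bs{s}\bs{x}^H$ has the eigenvalues $\pm\lVert\bs{s}\rVert_2$ when $\bs{s}\perp\bs{x}$.
\end{remark}

\begin{remark}[Scope]
The set $\mathcal{E}$ does not depend on the signal. By Lemma~\ref{lem:null}, it omits all sufficiently small periods. We make no claim for discretizations other than \eqref{eq:basis}, or for grids with fewer than $N$ distinct nonzero angles modulo $\pi$.
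\end{remark}

\subsection{Exact recovery by WaveMax}
Although $\bs{X}$ is never the only feasible point of \eqref{eq:wavemax}, it can be the only maximizer.
\begin{proposition}
\label{prop:exact}
Fix $N\geq3$ and $\Delta>0$, and let $\Omega=\{j\pi/L:0\leq j<L\}$, with $L$ sufficiently large in terms of $N$ and $\Delta$. For every unit-norm $\bs{x}$ without zero entries, there is $\rho>0$ such that $\bs{X}$ is the only maximizer of \eqref{eq:wavemax} whenever $\lVert\bs{X}^{(0)}-\bs{X}\rVert_F\leq\rho$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}
This covers almost all band-limited signals, because each entry $\bs{x}[t]$ is a nonzero linear function of the in-band Fourier coefficients. We do not claim that $L=N$ suffices here, or that the initializer of \cite{wavemax} attains the accuracy $\rho$.

\section{Summary}
\label{sec:summary}
Sampled FrFT intensities leave only a traceless diagonal matrix undetermined. For a band-limited waveform, the spectral nulls remove this freedom, both in the positive semidefinite cone and in the tangent space. The bound $B\leq N/2$ prevents any sample from carrying more than half of the energy, which yields an explicit dual certificate. We leave open whether \eqref{eq:wavemax} is exact with only $N$ angles and an anchor computed efficiently from the AF.

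\appendices
\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
\subsection{Preliminaries to the proof}
We use two consequences of band-limitedness. First, $N-B\geq2$, so the spectrum of $\bs{x}$ vanishes at two adjacent frequencies $\kappa$ and $\kappa+1$. The tones $\bs{f}[t]=w^{\kappa t}$ and $\bs{g}[t]=w^t\bs{f}[t]$ therefore satisfy
\begin{equation}
\bs{x}^H\bs{f}=\bs{x}^H\bs{g}=0 .
\label{eq:nulls}
\end{equation}
Second, the Cauchy--Schwarz inequality applied to the inverse Fourier transform, which has at most $B$ nonzero terms, gives
\begin{equation}
p_t:=\lvert\bs{x}[t]\rvert^2\leq B/N\leq1/2 .
\label{eq:flat}
\end{equation}

\subsection{Proof of the theorem}
\noindent To prove \textbf{U}: Let $\bs{Z}$ solve \eqref{eq:lifted}. By Lemma~\ref{lem:null}, $\bs{H}=\bs{Z}-\bs{X}$ is diagonal with trace zero. The entries of $\bs{f}$ are unimodular, so \eqref{eq:nulls} gives
\begin{equation*}
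\bs{f}^H\bs{Z}\bs{f}=\bs{f}^H\bs{H}\bs{f}=\Tr\bs{H}=0 .
\end{equation*}
Since $\bs{Z}\succeq0$, we get $\bs{H}\bs{f}=\bs{Z}\bs{f}=\bs{0}$. As $\bs{H}$ is diagonal, $\bs{H}=\bs{0}$.\vspace{0.5em}

\noindent To prove \textbf{A1}: Suppose that $\bs{S}=\bs{x}\bs{s}^H+\bs{s}\bs{x}^H$ lies in $\ker\mathcal{B}$, so that $\bs{S}$ is diagonal. By \eqref{eq:nulls}, $\bs{S}\bs{f}=a\bs{x}$ and $\bs{S}\bs{g}=a'\bs{x}$ for some scalars $a,a'$. Comparing the $t$th entries gives
\begin{equation*}
(aw^t-a')\,\bs{x}[t]=0\quad\text{for all }t.
\end{equation*}
Since $\bs{x}^H\bs{f}=0$, the signal has at least two nonzero entries. The numbers $w^t$ are distinct, so $a=0$. Hence, $\bs{S}\bs{f}=\bs{0}$ and $\bs{S}=\bs{0}$. This proves injectivity.

If $\bs{S}=\sum_j\mu_j\bs{v}_j\bs{v}_j^H$ is a spectral decomposition, then each orthonormal basis satisfies
\begin{equation*}
\sum_n\lvert\bs{u}_{n,\alpha}^H\bs{S}\bs{u}_{n,\alpha}\rvert\leq\sum_j\lvert\mu_j\rvert\sum_n\lvert\bs{u}_{n,\alpha}^H\bs{v}_j\rvert^2=\lVert\bs{S}\rVert_1 .
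\end{equation*}
Averaging over $\alpha$ gives the upper bound. For the lower bound, consider the pairs $(\bs{x},\bs{S})$ with $\bs{x}$ unit-norm and $\lfloor N/2\rfloor$-band-limited, $\bs{S}$ Hermitian, $\bs{P}\bs{S}\bs{P}=\bs{0}$, and $\lVert\bs{S}\rVert_1=1$. They form a compact set. By injectivity, $\frac1L\lVert\mathcal{B}(\bs{S})\rVert_1$ has a minimum $c\in(0,1]$ on this set. Take $\delta=1-c/2$.\vspace{0.5em}

\noindent To prove \textbf{A2}: The range of $\mathcal{B}^*$ is $(\ker\mathcal{B})^\perp$. By Lemma~\ref{lem:null}, it contains every Hermitian matrix with constant diagonal. For any $\bs{D}=\diag(d_t)\succeq0$, the matrix
\begin{equation*}
\bs{Q}=-\bs{P}-\bs{P}\bs{D}\bs{P}
\end{equation*}
satisfies $\bs{Q}_{\Tx}=\bs{0}$ and $\bs{Q}_{\Tx^\perp}\preceq-\bs{P}=-\bs{I}_{\Tx^\perp}$. It remains to make its diagonal constant. Expanding $\bs{P}=\bs{I}-\bs{x}\bs{x}^H$ gives
\begin{equation}
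-\bs{Q}[t,t]=1-p_t+(1-2p_t)d_t+p_t\sum_rp_rd_r .
\label{eq:diag}
\end{equation}
If some $p_r$ equals $1/2$, take $d_r=2$ for one such $r$ and all other $d_t=0$. Otherwise, \eqref{eq:flat} allows the nonnegative choice
\begin{equation*}
d_t=\frac{1}{1+\beta}\cdot\frac{p_t}{1-2p_t},\qquad\beta=\sum_r\frac{p_r^2}{1-2p_r},
\end{equation*}
for which $\sum_rp_rd_r=\beta/(1+\beta)$. In either case, the last two terms of \eqref{eq:diag} add up to $p_t$. Hence, $\bs{Q}[t,t]=-1$ for all $t$.\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:exact}}
\label{app:exact}
We linearize the constraints at $\bs{X}$, as in \cite{phasemax,wavex}. A discrete form of Moyal's identity then shows that every feasible direction decreases the correlation with $\bs{X}$.

\subsection{Preliminaries to the proof}
For Hermitian $\bs{H}$, define
\begin{equation*}
g_{\alpha,k}(\bs{H})=\re\big(\overline{\Tr(\bs{B}_{\alpha,k}\bs{X})}\,\Tr(\bs{B}_{\alpha,k}\bs{H})\big).
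\end{equation*}
For $\alpha\neq0$ and $k\geq1$, \eqref{eq:key} gives $g_{\alpha,k}(\bs{H})=G_k(\theta_\alpha)$, where
\begin{equation*}
G_k(\theta)=\re\sum_{t,r}\bs{H}[t,t\oplus k]\,\overline{\bs{X}[r,r\oplus k]}\,e^{i\theta(m_k[t]-m_k[r])}.
\end{equation*}
This is a trigonometric polynomial of degree at most $K=2(N-1)^2$. Its mean is the contribution of the terms with $t=r$.

Put $M=2K+1$, and consider the square linear system
\begin{equation*}
\sum_{j=1}^M\gamma_je^{i\ell\varphi_j}=\begin{cases}1,&\ell=0,\\0,&0<\lvert\ell\rvert\leq K.\end{cases}
\end{equation*}
At the nodes $\varphi_j=2\pi j/M$, it is invertible with solution $\gamma_j=1/M$. At nearby real nodes, the solution is still unique. It is real, since its conjugate solves the same system, and it is positive by continuity. The map $\alpha\mapsto\theta_\alpha$ takes $(0,\pi/2)$ continuously onto $(0,\infty)$. Thus, for all large $L$, the grid contains angles $\alpha_1,\dots,\alpha_M$ whose rates $\theta_{\alpha_j}$ are such nodes, distinct modulo $2\pi$.

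The weights $\gamma_j$ compute the mean of each $G_k$, which accounts for the off-diagonal entries in $\Tr(\bs{X}\bs{H})$. Parseval's identity at $\alpha=0$ accounts for the diagonal entries. Therefore,
\begin{equation}
\Tr(\bs{X}\bs{H})=\frac1N\sum_{k=0}^{N-1}g_{0,k}(\bs{H})+\sum_{j=1}^M\gamma_j\sum_{k=1}^{N-1}g_{\alpha_j,k}(\bs{H}).
\label{eq:moyal}
\end{equation}

\begin{lemma}
\label{lem:rigid}
Suppose that $\bs{x}$ has no zero entries. If $\bs{H}\in\Tx$ and $G_1\equiv G_2\equiv0$, then $\bs{H}=\bs{0}$.
\end{lemma}
\begin{IEEEproof}
Write $\bs{H}=\bs{x}\bs{s}^H+\bs{s}\bs{x}^H$ and $h_t=\bs{s}[t]/\bs{x}[t]$, so that $\bs{H}[t,r]=(h_t+\overline{h_r})\bs{X}[t,r]$. For fixed $k$, put $\eta_t=h_t+\overline{h_{t\oplus k}}$ and $\xi_t=\bs{X}[t,t\oplus k]\neq0$. Then
\begin{equation*}
2G_k(\theta)=\sum_{t,r}(\eta_t+\overline{\eta_r})\,\xi_t\overline{\xi_r}\,e^{i\theta(m_k[t]-m_k[r])}.
\end{equation*}
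Call $(t,r)$ \textit{isolated} if no other pair has the frequency $m_k[t]-m_k[r]$. When $G_k\equiv0$, each isolated pair gives $\eta_t+\overline{\eta_r}=0$.

For $k=1$, the exponents in \eqref{eq:m} are $1,3,\dots,2N-3$ and $-(N-1)^2$. Since $(N-1)^2+1>2N-4$, the pairs $(t,N-1)$ with $t\leq N-2$ are isolated, and so is $(N-2,0)$. Hence, $\eta_0=\dots=\eta_{N-2}=-\overline{\eta_{N-1}}$ and $\re\eta_0=0$. All the $\eta_t$ thus equal one imaginary number. Their sum $2\sum_t\re h_t$ is real, so they vanish. It follows that $h_t=(-1)^t\varepsilon+i\phi$ with $\varepsilon,\phi\in\mathbb{R}$.

If $N$ is odd, then $\eta_{N-1}=2\varepsilon$, so $\varepsilon=0$. If $N$ is even, take $k=2$, for which $\eta_t=2(-1)^t\varepsilon$. By \eqref{eq:m}, the pair $(N-3,N-1)$ alone has the largest frequency, so $-4\varepsilon=0$. In both cases, $h_t=i\phi$ for all $t$, and $\bs{H}=\bs{0}$.
\end{IEEEproof}

\subsection{Proof of the proposition}
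If $\bs{Z}$ is feasible for \eqref{eq:wavemax}, then $g_{\alpha,k}(\bs{Z})\leq\bs{A}[\alpha,k]=g_{\alpha,k}(\bs{X})$. Hence, $\bs{Z}-\bs{X}$ belongs to the closed cone
\begin{equation*}
\mathcal{C}=\{\bs{H}\in\mathcal{S}^{N\times N}:\bs{P}\bs{H}\bs{P}\succeq0,\ g_{\alpha,k}(\bs{H})\leq0\ \forall\alpha,k\}.
\end{equation*}
By \eqref{eq:moyal}, $\Tr(\bs{X}\bs{H})\leq0$ on $\mathcal{C}$. If equality holds, every term in \eqref{eq:moyal} vanishes. In particular, $\Tr\bs{H}=g_{0,0}(\bs{H})=0$. The matrix $\bs{P}\bs{H}\bs{P}\succeq0$ then has trace $\Tr\bs{H}-\Tr(\bs{X}\bs{H})=0$, so $\bs{H}\in\Tx$. Further, each $G_k$ has $2K+1$ zeros modulo $2\pi$ and thus vanishes identically. Lemma~\ref{lem:rigid} gives $\bs{H}=\bs{0}$.

By compactness of the unit sphere in $\mathcal{C}$, there is $\rho>0$ with $\Tr(\bs{X}\bs{H})\leq-2\rho\lVert\bs{H}\rVert_F$ on $\mathcal{C}$. If $\lVert\bs{X}^{(0)}-\bs{X}\rVert_F\leq\rho$, then every feasible $\bs{Z}\neq\bs{X}$ satisfies
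\begin{equation*}
\Tr\big(\bs{X}^{(0)}(\bs{Z}-\bs{X})\big)\leq-\rho\lVert\bs{Z}-\bs{X}\rVert_F<0 .
\end{equation*}
Hence, $\bs{X}$ is the only maximizer.\hfill$\blacksquare$

\begin{thebibliography}{9}
\bibitem{jaming} P. Jaming, ``Uniqueness results for the phase retrieval problem of fractional Fourier transforms of variable order,'' arXiv:1009.3418, 2010.
\bibitem{wavemax} S. Pinilla, K. V. Mishra, and B. M. Sadler, ``WaveMax: Radar waveform design via convex maximization of FrFT phase retrieval,'' \emph{IEEE Trans. Signal Process.}, vol. 73, pp. 4092--4107, 2025; arXiv:2501.14164.
\bibitem{phaselift} E. J. Cand\`es, T. Strohmer, and V. Voroninski, ``PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming,'' \emph{Comm. Pure Appl. Math.}, vol. 66, no. 8, pp. 1241--1274, 2013.
\bibitem{gross} D. Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, pp. 1548--1566, 2011.
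\bibitem{wavex} S. Pinilla, ``Radar waveform design via convex semidefinite relaxation,'' arXiv:2611.20179, 2026.
\bibitem{carmeli} C. Carmeli, T. Heinosaari, S. Maniscalco, J. Schultz, and A. Toigo, ``Determining quantum coherence with minimal resources,'' arXiv:1708.05597, 2017.
\bibitem{saunderson} J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, ``Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 33, no. 4, pp. 1395--1416, 2012.
\bibitem{peiding} S.-C. Pei and J.-J. Ding, ``Closed-form discrete fractional and affine Fourier transforms,'' \emph{IEEE Trans. Signal Process.}, vol. 48, no. 5, pp. 1338--1353, 2000.
\bibitem{phasemax} T. Goldstein and C. Studer, ``PhaseMax: Convex phase retrieval via basis pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 4, pp. 2675--2689, 2018.
\end{thebibliography}
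\end{document}
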